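# Optimal Action Selection for Approximately Factored Multiagent Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-based planners for multiagent POMDPs handle exponentially many joint actions by treating the value function as a sum of local components. The guarantee for their action selection step, mixture of experts optimization, needs an exact factorization, infinitely many samples, and components that barely depend on the agents they share. We give a variant that needs none of these, and we determine how well any method can do. Suppose that the value function is within $\eta$ of the $d$-dimensional space of factored functions and that $N$ joint actions are evaluated. For bounded degrees and action sets, and $N$ superpolynomial but subexponential in the number of agents, the minimax loss is $(1+o(1))\,\eta\sqrt{d/\ln N}$ with a fixed sampling policy and $(1+o(1))\,\eta\sqrt{d/(2\ln N)}$ with an adaptive one. The same order holds for large polynomial budgets, where results for general linear features give $O(\eta\sqrt d)$ and cannot give more.

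## 1 Introduction

Factored value functions allow online planning to scale to large teams of agents. In factored-value POMCP (Amato and Oliehoek 2015), each search node keeps statistics only for small groups of agents. A joint action is assembled from these statistics by *mixture of experts optimization*.

The method is intended for value functions that are only approximately factored, but its analysis does not cover them. Amato and Oliehoek prove near-optimality in the limit for an exactly factored value function whose components depend very weakly on shared agents. They identify a priori bounds on the approximation quality as a difficult problem, and their analysis does not extend to adaptive sampling.

We strengthen this guarantee in two steps. First, we change how the experts are updated. The resulting method, *tolerant experts*, has a finite-sample guarantee for any overlap, any sampling distribution and any factorization error. On every coordination graph, a moderately larger budget brings its loss within essentially a factor of two of the best worst-case loss of any method.

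Second, our main theorem determines the best possible loss on sparse graphs, including the leading constant. It improves the $O(\eta\sqrt d)$ guarantee for misspecified linear models (Lattimore, Szepesvári and Weisz 2020) by a factor of order $\sqrt{\ln N}$. It also shows that, for superpolynomial budgets, fixing the sampling policy in advance costs a factor of $\sqrt2$ asymptotically. Like the theorem they improve, our results concern the one-shot problem at a single search node.

## 2 Background

We first describe coordination graphs, the existing guarantee, and how methods will be compared.

### 2.1 Coordination Graphs

There are $n$ agents. Agent $i$ has an action set $A_i$ with $2\le |A_i|\le q$, and $A=\prod_iA_i$ is the set of joint actions. A coordination (hyper)graph (Guestrin, Koller and Parr 2001) is a set $E$ of *components*: subsets of at most $k$ agents that together cover all agents. The factored functions form the space
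$$\mathcal F=\Big\{f: f(a)=\sum_{e\in E}f_e(a_e)\Big\},\qquad d=\dim\mathcal F>n .$$
A value function $Q:A\to\mathbb R$ is *$\eta$-factored* if $\|Q-f\|_\infty\le\eta$ for some $f\in\mathcal F$. The *loss* of a joint action $a$ is $\max Q-Q(a)$. Members of $\mathcal F$ can be maximized by variable elimination (VE), whose cost is exponential only in the induced width.

Two agents are *neighbors* if they share a component. The graph is *$w$-sparse* if the agents can be numbered so that each has at most $w$ lower-numbered neighbors. In that case $k\le w+1$ and $d\le nq^{w+1}$. Graphs of induced width $w$ are $w$-sparse, and so are graphs in which no agent has more than $w$ neighbors.

### 2.2 Mixture of Experts Optimization

Joint actions are drawn from a sampling policy $\pi$, and only the noisy total payoff is observed. The expert for the local action $a_e$ averages the payoffs seen when $a_e$ was played. The method returns a maximizer of the sum of the experts.

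A policy is *component-wise* if $a_{e'\setminus e}$ is independent of $a_e$ for all $e\neq e'$. Theorem 3 of Amato and Oliehoek (2015) concerns such a policy and an exactly factored $Q=\sum_eQ_e$. It assumes, for all overlapping $e,e'$, that changing $a_{e\cap e'}$ changes $Q_{e'}$ by at most
$$\frac{\epsilon}{|E|\,|\mathcal N(e)|\,|A_{e'\setminus e}|\,\pi(a_{e'\setminus e})},\tag{1}$$
where $\mathcal N(e)$ is the set of other components that meet $e$. It concludes that the limiting loss is at most $\epsilon$.

### 2.3 Evaluations and Minimax Loss

An *evaluation* of $a$ with accuracy $\gamma$ returns a number within $\gamma$ of $Q(a)$. Zero-mean noise is reduced to this model by averaging. For independent $\sigma$-sub-Gaussian noise, $\lceil2\sigma^2\gamma^{-2}\ln(2T/\beta)\rceil$ payoffs per evaluation make $T$ evaluations simultaneously accurate with probability at least $1-\beta$.

Consider randomized methods that know $E$ and $\eta$, make at most $N$ exact evaluations, and return a joint action. Let $L_{\rm ad}(N)$ be the infimum over these methods of the worst expected loss over $\eta$-factored $Q$. Define $L_{\rm fix}(N)$ in the same way for methods that choose all $N$ joint actions before seeing any value.

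## 3 Exploiting Approximate Structure

### 3.1 Mixture of Experts: Bottlenecks

Condition (1) can leave nothing to optimize. On a ring of pairwise components with uniform sampling, it limits the range of each $Q_e$ to $\epsilon/|E|$. Every joint action then has loss at most $\epsilon$.

The condition cannot simply be dropped. Take $E=\{\{1,2\},\{2,3\}\}$, actions $\pm1$, uniform sampling and
$$Q(a)=a_2+\tfrac32a_1(1-a_2).$$
The sum of the experts converges to $Q(a)+a_2$, whose maximizers have $a_2=1$. They have value $1$, while the optimum is $2$. A guarantee for general overlap therefore requires a change to the method.

### 3.2 Tolerant Experts

We keep one number $g_e(a_e)$ for each local action, initially zero, and predict with $g(a)=\sum_eg_e(a_e)$. Suppose that an evaluation of $a$ returns $g(a)+r$. If $|r|\le\eta+2\gamma$, nothing changes. Otherwise the active experts share the part of $r$ that cannot be due to factorization error or noise:
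$$g_e(a_e)\leftarrow g_e(a_e)+\operatorname{sign}(r)\,\frac{|r|-\eta-\gamma}{|E|}\qquad(e\in E).\tag{2}$$
This is the passive-aggressive regression update of Crammer et al. (2006), applied to the expert tables.

Each round evaluates a draw from $\pi$ and then the greedy joint action, which VE computes at the start of the round. A round is *quiet* if it causes no update. As in the pocket algorithm (Gallant 1990), we return the greedy action of a longest run of quiet rounds. Appendix A gives pseudo code.

## 4 Theoretical Analysis

Here we bound the loss of tolerant experts and compare it with what is achievable. The theorems are proved in Appendix B.

The relevant quantity is how large a factored function can be when it is small on almost every sample:
$$\Lambda_\pi(\delta)=\sup\big\{\|h\|_\infty:\ h\in\mathcal F,\ \pi(|h|>1)\le\delta\big\}.$$
We write $\Lambda(\delta)$ when $\pi$ is uniform.

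**Theorem 1.** *Let the graph and the policy $\pi$ be arbitrary, let $\|Q-\sum_ef_e\|_\infty\le\eta$, and let evaluations have accuracy $\gamma>0$. For $\beta\in(0,1)$ put*
$$M=1+\Big\lfloor\frac{|E|}{\gamma^2}\sum_e\sum_{a_e}f_e(a_e)^2\Big\rfloor,\qquad \delta=\frac{2M}{N}\ln\frac M\beta .$$
*After $N\ge2M$ rounds, with probability at least $1-\beta$, tolerant experts has loss at most*
$$(2\eta+3\gamma)\big(\Lambda_\pi(\delta)+1\big).$$
*If only the draws from $\pi$ are evaluated, twice this bound holds. If $\pi$ is component-wise, $\kappa=\sum_e1/\min_{a_e}\pi(a_e)$ is finite and $\delta\le1/(2\kappa)$, then $\Lambda_\pi(\delta)\le\sqrt{2\kappa}$.*

In the setting of Section 2.2 we have $\eta=0$, and we can take $\gamma=\epsilon/(6\sqrt{2\kappa}+6)$. The earlier conclusion then holds for tolerant experts without condition (1). The number of rounds is polynomial in $\kappa$, $1/\epsilon$, $\ln(1/\beta)$ and the largest table entry.

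When $\eta>0$, no method can avoid the factor $\Lambda$.

**Theorem 2.** *The following hold on every coordination graph, for $\delta\in(0,1)$.*

*(a) Let $1\le\lambda<\Lambda(\delta)$. For every adaptive randomized method making $N$ exact evaluations, there is an $\eta$-factored $Q$ on which its loss is at least $\eta(\lambda-1)$ with probability at least $1-(N+1)\delta$.*

*(b) We have $\Lambda(\delta)\ge\sqrt{n/(2\ln(2/\delta))}$. If $m$ is a positive integer with $(9q)^{km}\le1/(4\delta)$, then $\Lambda(\delta)\le\sqrt{3(1+d/m)}$.*

To compare with a method that makes $N_0$ evaluations, take $\delta=\beta/(N_0+1)$. Tolerant experts with uniform sampling reaches this $\delta$ with a budget that is larger by a factor $O(M\beta^{-1}\ln(M/\beta))$. Its bound is then twice the lower bound, up to the terms in $\gamma$ and an additive $4\eta$.

For fixed $w$, $q$ and $\beta$, take $\gamma=\eta$ and $\max(M^2,n)\le N\le\exp(o(n))$. Part (b) shows that tolerant experts has loss $O(\eta\sqrt{n/\ln N})$ on every $w$-sparse graph, and that this order is optimal.

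Our main result identifies the leading constants.

**Theorem 3.** *Fix $w$ and $q$, and let $n\to\infty$ along $w$-sparse graphs in which every agent has fewer than $D=D(n)$ neighbors. If $N\ge n^5$ and $D\ln N=o(n)$, then for every $\eta>0$,*
$$(1-o(1))\,\eta\sqrt{\frac{d}{\ln N}}\ \le\ L_{\rm fix}(N)\ \le\ (1+o(1))\,\eta\sqrt{\frac{d}{\ln(N/n^3)}},$$
$$(1-o(1))\,\eta\sqrt{\frac{d}{2\ln N}}\ \le\ L_{\rm ad}(N)\ \le\ (1+o(1))\,\eta\sqrt{\frac{d}{2\ln(N/n^3)}}.$$
*Moreover, $\Lambda(\delta)=(1+o(1))\sqrt{d/(2\ln(1/\delta))}$ whenever $\delta\le n^{-2}$ and $D\ln(1/\delta)=o(n)$.*

The two sides agree when $N$ is superpolynomial, and the graph then matters only through $d$. For example, the fire fighting chain of Amato and Oliehoek has three actions per agent and $d=6n-3$. Its coordination graph has minimax losses asymptotic to $\eta\sqrt{6n/\ln N}$ and $\eta\sqrt{3n/\ln N}$. The upper bounds also hold for evaluations of accuracy $\eta/n$, since the stored answers are exact values of an $\eta(1+1/n)$-factored function within $\eta/n$ of $Q$.

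The factor $\sqrt2$ has a geometric source. A fixed policy can leave a few candidates that form a nearly regular simplex, whose radius is about $1/\sqrt2$ of its diameter. An adaptive method can evaluate their maximizers. We show that a set of candidates that resists every evaluation behaves like a symmetric set, whose radius is half its diameter.

The gain of $\sqrt{\ln N}$ depends on the graphical structure. For general features, no fixed polynomial budget improves on $\eta\sqrt d$ by more than a constant factor. This follows from the argument of Du et al. (2020), with algebraic vectors in place of random ones.

**Proposition 1.** *For each integer $r\ge2$ and prime $p>r$, there is a space of functions on $p^r$ actions, of dimension at most $2p$, with the following property. Any method making at most $p^r/2-1$ evaluations has expected loss at least $\eta\sqrt p/(2r-2)$ on some $Q$ within $\eta$ of that space.*

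*Proof.* The actions are the polynomials $P$ over $\mathbb F_p$ of degree at most $r$ with $P(0)=0$. Let $\omega$ be a primitive $p$-th root of unity. Give $P$ the unit feature vector $p^{-1/2}(\omega^{P(t)})_{t\in\mathbb F_p}\in\mathbb R^{2p}$. By the character sum bound of Weil (1948), distinct vectors have inner product at most $(r-1)/\sqrt p$ in absolute value. So a function equal to $\eta\sqrt p/(r-1)$ at one action and zero elsewhere is within $\eta$ of a linear function of the features. If that action is uniformly random, the method evaluates or returns it with probability at most $1/2$. ∎

Finally, we consider computation. A round of tolerant experts takes $O(|E|)$ table operations. VE has to be repeated only after an update, so it runs at most $M$ times. In the superpolynomial regime of Theorem 3, with $\gamma=\eta/n$, $\beta=1/n$ and $M$ polynomial in $n$, the loss is at most $(2+o(1))L_{\rm ad}(N)$ with probability at least $1-1/n$. We do not claim that the methods attaining the exact constants are efficient.

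## 5 Related Work

Mixture of experts optimization has been combined with max-plus (Choudhury et al. 2021) and with weighted particle filters (Galesloot et al. 2024). The latter paper restates the guarantee of Section 2.2. Amin, Kearns and Syed (2011a) optimize exactly factored payoffs with arbitrary overlap from total rewards. Thus the case $\eta=0$ was already solvable by other means, and our contribution lies mainly in the dependence on $\eta$ and $N$.

The closest work is on misspecified linear models. Lattimore, Szepesvári and Weisz (2020) obtain loss $2\eta(1+\sqrt{2d})$ from $O(d\log\log d)$ evaluations. Following Du et al. (2020), they prove a lower bound of order $\eta\sqrt{d/\ln N}$ for specially constructed features. They also characterize uniform estimation by a quantity that resembles $\Lambda$, and note that they have no corresponding lower bound for maximization. Theorem 2(a) gives a bound of this kind for coordination graphs. The polytope approximations of Barvinok (2014) imply loss $O(\eta\sqrt{d/r})$ from about $d^r$ evaluations, for fixed $r$. On sparse graphs we gain a further factor $\sqrt{\ln d}$. Maran and Szepesvári (2026) reduce the amplification of misspecification for certain kernels, with bounds suited to low-dimensional inputs.

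For singleton components and binary actions, Chierichetti et al. (2015) and Feige, Feldman and Talgam-Cohen (2017) learn $Q$ to within $O(\eta\sqrt n)$ from polynomially many queries. The former also prove a lower bound that is smaller by a logarithmic factor. The order $\sqrt{n/\ln n}$ is familiar from the approximation of convex bodies (Brieden et al. 2001), and Singer and Vondrák (2015) also hide an optimum within the oracle error. To our knowledge, the constants in Theorem 3 and the gap between them are new even for singleton components.

Several proof ideas are borrowed. Theorem 2(b) combines the tensor power argument of Barvinok (2002) with hypercontractivity. The tilted policies of Appendix B.3 are Riesz products, and Lemma 1(c) adapts the classical proof of Sidon's inequality. The simplex is the extremal configuration in Jung's theorem. Our adaptive method starts from a barycentric spanner (Awerbuch and Kleinberg 2008) and eliminates candidates as in query learning (Amin, Kearns and Syed 2011b). The main new ingredient is Lemma 2, which controls the candidates when elimination stalls.

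## 6 Conclusions

We showed that a modified mixture of experts handles arbitrary overlap and approximate factorization with finitely many samples. On sparse graphs we determined the optimal loss, and the value of adaptive sampling, to leading order. The exact constants for polynomial budgets remain open, as does attaining the constants efficiently. Our results do not establish convergence of the full tree search.

## A Tolerant Experts Pseudo Code

VE breaks ties by a fixed rule, so the greedy action is constant during a run of quiet rounds.

```
procedure TolerantExperts(π, η, γ, N)
  g_e(a_e) ← 0 for all e and a_e;  run ← 0;  record ← −1
  for N rounds do
    draw x from π
    greedy ← argmax_a g(a)                ▷ variable elimination
    run ← run + 1
    for a in (x, greedy) do
      r ← Evaluate(a) − g(a)
      if |r| > η + 2γ then
        apply update (2) at a;  run ← 0
    if run > record then
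      record ← run;  best ← greedy
  return best
```

## B Analysis of Approximately Factored Optimization

### B.1 Tolerant Experts

**Proof of Theorem 1.** Let $f=\sum_ef_e$ and $\Phi=\sum_e\sum_{a_e}(g_e(a_e)-f_e(a_e))^2$. Consider an update at $a$, and put $b=|r|-\eta-\gamma>\gamma$. The evaluation is within $\eta+\gamma$ of $f(a)$, so $\operatorname{sign}(r)(f(a)-g(a))\ge b$. The change in $\Phi$ is therefore at most
$$-\frac{2b^2}{|E|}+\frac{b^2}{|E|}<-\frac{\gamma^2}{|E|}.$$
Hence there are at most $M-1$ updates. The quiet rounds form at most $M$ possibly empty runs, and the longest has length at least $(N-M)/M\ge N/(2M)$.

Each run starts in the first round or just after a round with an update, and its $g$ is determined by the past. A draw $x$ with $|Q(x)-g(x)|>\eta+3\gamma$ ends the run. If such draws have probability above $\delta$, the run reaches length $N/(2M)$ with conditional probability at most $\exp(-\delta N/(2M))=\beta/M$.

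By a union bound, with probability at least $1-\beta$ the $g$ of the selected run satisfies $\pi(|f-g|>2\eta+3\gamma)\le\delta$. Then
$$\|Q-g\|_\infty\le\eta+(2\eta+3\gamma)\Lambda_\pi(\delta).$$
The greedy action $\hat a$ caused no update, so $g(\hat a)\le Q(\hat a)+\eta+3\gamma$. Combining this with $\max Q\le g(\hat a)+\|Q-g\|_\infty$ gives the first bound. If greedy actions are not evaluated, the loss is still at most $2\|Q-g\|_\infty$.

Now let $\pi$ be component-wise. Put two agents in the same class if they belong to the same components. Every $e\ne e'$ splits $e'$ into the independent parts $e'\cap e$ and $e'\setminus e$. Applying these splits successively shows that the classes within $e'$ act independently. Since $a_{e'\setminus e}$ is independent of $a_e$, so do the classes within $e\cup e'$. Thus $\pi$ agrees on every $e\cup e'$ with the product $\tilde\pi$ of its class marginals, and $\mathbf E_\pi h^2=\mathbf E_{\tilde\pi}h^2$ for all $h\in\mathcal F$.

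Each nonzero term in the orthogonal decomposition of $h$ under $\tilde\pi$ (O'Donnell 2014, Section 8.3) depends on a set of classes inside one component. Grouping these terms gives $h=\sum_eh_e(a_e)$ with orthogonal $h_e$. We have $\|h_e\|_\infty^2\le\mathbf E_{\tilde\pi}h_e^2/\min_{a_e}\pi(a_e)$, so Cauchy–Schwarz gives $\|h\|_\infty^2\le\kappa\,\mathbf E_\pi h^2$. If $\pi(|h|>1)\le1/(2\kappa)$, the right side is at most $\kappa+\|h\|_\infty^2/2$. Hence $\|h\|_\infty\le\sqrt{2\kappa}$. ∎

### B.2 Arbitrary Coordination Graphs

From here on, means, probabilities, inner products and $\|\cdot\|_2$ for functions on $A$ refer to the uniform distribution. Identify each $A_i$ with a cyclic group, so that $\mathcal F$ is invariant under shifts.

Take an orthonormal basis $\phi_1,\dots,\phi_d$ of $\mathcal F$ and put $K_a=\sum_j\phi_j(a)\phi_j$. The sum $\sum_j\phi_j(a)^2$ does not depend on the basis. It is therefore shift invariant and equal to its mean $d$. For $h\in\mathcal F$ this gives
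$$\langle K_a,h\rangle=h(a),\qquad K_a(a)=\|K_a\|_2^2=d,\qquad \|h\|_\infty\le\sqrt d\,\|h\|_2.\tag{3}$$
The same argument applies to any shift-invariant space. We also have $K_a(x)=K_x(a)$, and $\mathbf EK_a=1$ because $\mathcal F$ contains the constants.

**Proof of Theorem 2.** (a) Choose $h\in\mathcal F$ with $\Pr(|h|>1)\le\delta$ and $\max h\ge\lambda$. For a uniform $b\in A$, let
$$Q(x)=\eta\,\operatorname{sign}(h(x-b))\,\max\{|h(x-b)|-1,0\}.$$
This function is within $\eta$ of $\eta h(\cdot-b)\in\mathcal F$.

Fix the method's random seed and answer every evaluation with zero. This determines at most $N+1$ joint actions, counting the output. With probability at least $1-(N+1)\delta$ over $b$, the function $Q$ vanishes at all of them. The run on $Q$ is then identical, and its loss is at least $\eta(\lambda-1)$. Averaging over the seed shows that some fixed $b$ works.

(b) Let $\psi_i$ equal $1$ and $-1$ on two actions of agent $i$, and zero on the others. By Hoeffding's inequality, $h=\sum_i\psi_i/\sqrt{2n\ln(2/\delta)}$ satisfies $\Pr(|h|>1)\le\delta$. This proves the lower bound.

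For the upper bound, let $h\in\mathcal F$ satisfy $\Pr(|h|>1)\le\delta$, and put $H=h^m$. This is a sum of functions of at most $km$ agents each. For such sums, hypercontractivity (O'Donnell 2014, Theorem 10.21) states that $\mathbf EH^4\le(9q)^{km}(\mathbf EH^2)^2$. Therefore
$$\mathbf EH^2\le1+\sqrt{\delta\,\mathbf EH^4}\le1+\tfrac12\mathbf EH^2,$$
and $\mathbf EH^2\le2$. Products of $m$ members of $\mathcal F$ span a shift-invariant space of dimension at most $\binom{d+m-1}{m}$. Applying (3) to this space and using $m!\ge2(m/3)^m$ gives
$$\|h\|_\infty^{2m}\le2\binom{d+m-1}{m}\le\big(3(1+d/m)\big)^m.\qquad∎$$

### B.3 Tilted Sampling Policies

Let the graph be $w$-sparse. Write $S_i$ for the lower-numbered neighbors of $i$, and put $s=q^{w+1}$. For $h\in\mathcal F$ define
$$\Delta_ih=\mathbf E[h\mid x_{\le i}]-\mathbf E[h\mid x_{<i}],\qquad\|h\|_*=\sum_i\|\Delta_ih\|_\infty .$$
The $\Delta_i$ are mutually orthogonal projections that preserve $\mathcal F$, and $h=\mathbf Eh+\sum_i\Delta_ih$. Only components containing $i$ contribute to $\Delta_ih$, so it depends only on $x_i$ and $x_{S_i}$. Consequently
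$$\|\Delta_ih\|_\infty^2\le s\|\Delta_ih\|_2^2,\qquad\|\Delta_iK_a\|_\infty\le s.\tag{4}$$
The second inequality follows from the first, since $\|\Delta_iK_a\|_2^2=(\Delta_iK_a)(a)$ by (3).

Let $u\in\mathcal F$ have mean zero and satisfy $\|\Delta_iu\|_\infty\le\alpha\le1/2$ for all $i$. The *policy tilted by $u$* draws $X$ one agent at a time, choosing $x_i$ with probability $(1+\Delta_iu(X_{<i},x_i))/|A_i|$. Its density with respect to the uniform policy is $p=\prod_i(1+\Delta_iu)$.

**Lemma 1.** *For such $u$ and $X$, and every $h\in\mathcal F$:*

*(a) $X$ can be coupled with a uniform $Y\in A$ so that $\Pr(Y_i\ne X_i\mid X)\le2\alpha$ for all $i$.*

*(b) $|\mathbf Eh(X)-\mathbf Eh-\langle u,h\rangle|\le4w\alpha^2\|h\|_*$.*

*(c) $\|h\|_*\le32(w+1)s^2\|h\|_\infty$.*

*Proof.* (a) Given $X$, treat the agents independently. Keep $Y_i=X_i$ with probability $(1-\alpha)/(1+\Delta_iu(X))\ge1-2\alpha$, and otherwise draw $Y_i$ uniformly. Conditionally on $(X_{<i},Y_{<i})$, each action is chosen and kept with the same probability $(1-\alpha)/|A_i|$. So $Y_i$ is conditionally uniform.

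(b) Let $\mu_i$ be the average of $\Delta_iu\cdot\Delta_ih$ over $x_i$. It depends only on $x_{S_i}$ and satisfies $|\mu_i|\le\alpha\|\Delta_ih\|_\infty$. We have
$$\mathbf E[\Delta_ih(X)\mid X_{<i}]=\mu_i(X),\qquad\sum_i\mathbf E\mu_i(Y)=\langle u,h\rangle.$$
The claim follows because $X$ and $Y$ differ on $S_i$ with probability at most $2w\alpha$.

(c) Take $\alpha=1/(8(w+1)s)$ and $u=\alpha\sum_i\Delta_ih/\|\Delta_ih\|_\infty$, omitting zero terms. By (4), $\langle u,h\rangle\ge\alpha\|h\|_*/s$. Part (b) then gives $2\|h\|_\infty\ge\alpha\|h\|_*/(2s)$. ∎

In the rest of this subsection, $w$ and $q$ are fixed, $\ell\to\infty$ and $D\ell=o(n)$. Recall that $n<d\le sn$. All error terms are uniform over the graphs, functions and joint actions involved.

For $v\in\mathcal F$ with $\|\Delta_iv\|_\infty\le2s$ for all $i$, put
$$V_v(x)=\sum_i\mathbf E[(\Delta_iv)^2\mid x_{<i}].$$
Its mean is $\operatorname{Var}v$. Changing $x_j$ changes it by at most $c_j=4s^2|\{i:j\in S_i\}|$, where $\sum_jc_j=O(n)$ and $\sum_jc_j^2=O(nD)$. The bounded differences inequality (McDiarmid 1989) bounds the probability of an upward deviation $r$ by $\exp(-2r^2/\sum_jc_j^2)$. For each fixed $\zeta>0$ we get
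$$\Pr(V_v>\operatorname{Var}v+\zeta n)\le\exp(-\Omega(n/D))=o(\exp(-\ell)).\tag{5}$$

The next lemma bounds a factored function that usually lies between the lower and upper envelopes of a family of factored functions. The size of the family plays no role.

**Lemma 2.** *Let $\rho\in[1,2]$. Let $Z\subset\mathcal F$ be finite and nonempty, with $\|z\|_\infty\le3$ and $\|z-z'\|_\infty\le2\rho$ for all $z,z'\in Z$. Suppose that $h\in\mathcal F$ satisfies $\|h\|_2\le2$ and*
$$\Pr\Big(\min_{z\in Z}z(x)\le h(x)\le\max_{z\in Z}z(x)\Big)\ge1-\exp(-\ell).$$
*Then, for all $a,a'\in A$,*
$$\|h\|_\infty\le(\rho+o(1))\sqrt{\frac d{2\ell}},\qquad h(a)-h(a')\le\frac{\rho\|K_a-K_{a'}\|_2+o(\sqrt d)}{\sqrt{2\ell}}.$$

*Proof.* Fix $\epsilon\in(0,1)$ and put $t=\sqrt{\ell/d}=o(1)$. Let $v\in\mathcal F$ have mean zero and satisfy $\|\Delta_iv\|_\infty\le2s$ for all $i$. Set
$$\tau=\frac{\sqrt{2\ell}}{\|v\|_2+\epsilon\sqrt d}=O(t).$$
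Draw $X$ from the policy tilted by $u=\tau v$, with $\alpha=2s\tau$, and take $Y$ from Lemma 1(a). Since $\|v\|_2\le2s\sqrt d$, there is a constant $c=c(\epsilon,s)>0$ with $\tau^2\|v\|_2^2/2\le(1-2c)\ell$.

*Step 1: the exceptional set remains unlikely.* The terms of $\ln p(X)=\sum_i\ln(1+\Delta_iu(X))$ are $O(\alpha)$. We have $(1+r)\ln(1+r)\le r+r^2/2+|r|^3$ for $|r|\le1/2$. So the conditional means of these terms given $X_{<i}$ sum to at most $(\frac12+\alpha)\tau^2V_v(X)$. The remaining martingale has variance $O(n\alpha^2)=O(\ell)$, and is therefore $o(\ell)$ in probability.

By the coupling, $\mathbf E|V_v(X)-V_v(Y)|\le2\alpha\sum_jc_j=o(n)$. Together with (5), this gives $V_v(X)\le\|v\|_2^2+o(n)$ with probability $1-o(1)$. Hence $\ln p(X)\le(1-c)\ell$ with probability $1-o(1)$. If $B$ is the set on which $h$ is not between the envelopes, then
$$\Pr(X\in B)\le o(1)+\exp((1-c)\ell)\exp(-\ell)=o(1).$$

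*Step 2: the tilt barely raises the upper envelope.* Let $U=\max_{z\in Z}z$, and let $z_X$ attain this maximum at $X$. By Lemma 1(a) and (c),
$$U(X)-\mathbf E[U(Y)\mid X]\le\mathbf E[z_X(X)-z_X(Y)\mid X]\le4(w+1)\alpha\|z_X\|_*=o(1).$$
Thus $\mathbf EU(X)\le\mathbf EU+o(1)$.

*Step 3: the exceptional set contributes little.* With $\mu_i$ as in Lemma 1, write
$$h(X)=\mathbf Eh+\sum_i\mu_i(X)+\sum_i\big(\Delta_ih(X)-\mu_i(X)\big).$$
The first sum is at most $\alpha\|h\|_*=O(t\|h\|_\infty)$ in absolute value. The second is a martingale with variance at most $\sum_i\|\Delta_ih\|_\infty^2\le4s$, by (4). So $h(X)$ has root mean square $O(1+t\|h\|_\infty)$. Since $h\le U$ outside $B$ and $|U|\le3$, Cauchy–Schwarz and Step 1 give
$$\mathbf Eh(X)\le\mathbf EU(X)+o(1)(1+t\|h\|_\infty).$$

*Step 4: conclusion.* Lemma 1(b) and (c), with Steps 2 and 3, yield
$$\mathbf Eh+\tau\langle v,h\rangle\le\mathbf E\max_{z\in Z}z+o(1)(1+t\|h\|_\infty).$$
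Add the same inequality for $(-v,-h,-Z)$. The envelopes differ by at most $2\rho$, so
$$\tau\langle v,h\rangle\le\rho+o(1)(1+t\|h\|_\infty).\tag{6}$$
Choose $a$ maximizing $|h|$, and take $v=\pm(K_a-1)$ with the sign of $h(a)$. This choice is admissible by (4). It has $\langle v,h\rangle\ge\|h\|_\infty-2$ and $\tau\ge\sqrt2\,t/(1+\epsilon)$. So (6) gives $\sqrt2\,t\|h\|_\infty\le(1+\epsilon)\rho+o(1)$, and the error in (6) is $o(1)$.

Taking $v=K_a-K_{a'}$ for arbitrary $a,a'$ now gives $h(a)-h(a')\le(\rho+o(1))/\tau$. Both claims follow because $\epsilon$ was arbitrary. ∎

**Lemma 3.** *Fix $\epsilon\in(0,1)$, and let $x,x'$ be independent and uniform. For every $a$, each of the events*
$$|K_a(x)|>\sqrt{2(1+\epsilon)d\ell},\qquad|K_a(x)-K_a(x')|>2\sqrt{(1+\epsilon)d\ell}$$
*has probability $o(\exp(-\ell))$.*

*Proof.* We use the inequality of Freedman (1975). If $S$ is a sum of martingale differences bounded by $s$, and $V$ is the sum of their conditional variances, then
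$$\Pr(|S|\ge r,\ V\le V_0)\le2\exp\big(-r^2/(2V_0+2sr)\big).$$
Apply it to $K_a(x)-1=\sum_i\Delta_iK_a(x)$ with $V_0=(1+\epsilon/2)d$. For $K_a(x)-K_a(x')$, reveal $x$ and then $x'$, and double $V_0$. In both cases (5) gives $\Pr(V>V_0)=o(\exp(-\ell))$. The thresholds are $o(d)$, so the exponent is $-(1-o(1))\ell(1+\epsilon)/(1+\epsilon/2)$. ∎

### B.4 Sparse Coordination Graphs

**Proof of Theorem 3.** By scaling, assume $\eta=1$. Since $d/\ln N\to\infty$, additive constants in the loss are negligible.

**The value of $\Lambda$.** Put $\ell=\ln(1/\delta)$. If $h\in\mathcal F$ has $\Pr(|h|>1)\le\delta\le n^{-2}$, then (3) gives $\|h\|_2^2\le1+\delta d\|h\|_2^2$. So $\|h\|_2\le2$ for large $n$, and Lemma 2 applies with $Z=\{-1,1\}$ and $\rho=1$. This is the upper bound. For the lower bound, apply Lemma 3 to $h=K_a/\sqrt{2(1+\epsilon)d\ell}$, which has $h(a)=\sqrt{d/(2(1+\epsilon)\ell)}$, and let $\epsilon\to0$.

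**Lower bound for adaptive sampling.** Take the same $h$ with $\ell=\ln N$. It satisfies $\Pr(|h|>1)=o(1/N)$, so Theorem 2(a) gives the claim.

**Lower bound for fixed sampling.** Fix $\epsilon\in(0,1)$ and an integer $m$, and put $\lambda=((1+\epsilon)d\ln N)^{-1/2}$. Draw $a^1,\dots,a^m\in A$ and $J\in\{1,\dots,m\}$ independently and uniformly. Define
$$f^j=\lambda K_{a^j},\qquad y=\tfrac12\big(\max_jf^j+\min_jf^j\big).$$
Let $Q(x)$ be the point of $[f^J(x)-1,f^J(x)+1]$ nearest to $y(x)$. Then $Q$ is $1$-factored, and $Q(x)=y(x)$ whenever the values $f^j(x)$ differ pairwise by at most $2$.

Fix the method's seed, and hence the joint actions it evaluates. Since $f^j(x)=\lambda K_x(a^j)$, Lemma 3 with $\ell=\ln N$ and a union bound show that $Q=y$ at all of them with probability $1-o(1)$. The output $\hat a$ then equals the output produced on $y$, which does not depend on $J$. Using $|f^J|\le\lambda d$ on the remaining event, we get
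$$\mathbf Ef^J(\hat a)\le\lambda\,\mathbf E\Big\|\frac1m\sum_jK_{a^j}\Big\|_\infty+o(\lambda d)\le\lambda\sqrt{d(1+d/m)}+o(\lambda d).$$
The last step uses (3) and $\mathbf E\langle K_{a^i},K_{a^j}\rangle=1$ for $i\ne j$. Since $\max f^J=\lambda d$, the expected loss is at least $(1-m^{-1/2}-o(1))\lambda d-2$. Average over the seed, and then let $m\to\infty$ and $\epsilon\to0$.

For the two upper bounds, put $\ell=\ln(N/n^3)$, so that $\exp(-\ell)\le n^{-2}$.

**Upper bound for fixed sampling.** The sets $\{x:h(x)>1\}$ with $h\in\mathcal F$ are the positivity sets of a $d$-dimensional space, so they have VC dimension at most $d$. For such a family, $O(\delta^{-1}(d\ln(d/\delta)+\ln(1/\beta)))$ independent draws meet every member of probability above $\delta$, with probability at least $1-\beta$ (Haussler and Welzl 1987).

For $\delta=n^3/(2N)$ and $\beta=1/n$, this number of draws is $o(N)$. So $N$ uniform draws form, with probability at least $1-1/n$, a set $T$ such that for all $h\in\mathcal F$,
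$$|h|\le1\text{ on }T\quad\Longrightarrow\quad\Pr(|h|>1)\le\exp(-\ell).$$
Fix such a $T$, evaluate it, and let $\mathcal C=\{f\in\mathcal F:|f-Q|\le1\text{ on }T\}$. For $f,f'\in\mathcal C$, Lemma 2 applies to $(f-f')/2$ with $Z=\{-1,1\}$, as in the first part of this proof. In particular, $\mathcal C$ is a bounded polytope. It contains the factored approximation of $Q$.

Consider the finite zero-sum game in which we choose $a$, an opponent chooses a vertex $f$ of $\mathcal C$, and we pay $\max f-f(a)$. Given a mixed strategy of the opponent, draw $f$ and $f'$ from it independently. Let $a$ and $a'$ be their maximizers, with ties broken by a fixed rule, and put $h=(f-f')/2$. By symmetry and Lemma 2, playing $a'$ costs
$$\mathbf E[f(a)-f(a')]=\mathbf E[h(a)-h(a')]\le\frac{\mathbf E\|K_a-K_{a'}\|_2+o(\sqrt d)}{\sqrt{2\ell}}\le(1+o(1))\sqrt{\frac d\ell}.$$
Here we used $\mathbf E\|K_a-K_{a'}\|_2^2=2d-2\|\mathbf E_aK_a\|_2^2\le2d$.

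By the minimax theorem, one distribution over joint actions meets this bound against every vertex. The cost is convex in $f$, so the bound holds on all of $\mathcal C$. Return a draw from this distribution. Passing from $f$ to $Q$ adds at most $2$ to the loss.

**Upper bound for adaptive sampling.** First evaluate $d$ joint actions $x^1,\dots,x^d$ that maximize $|\det(\phi_j(x^i))|$. By Cramer's rule, $\|h\|_\infty\le\sum_i|h(x^i)|$ for all $h\in\mathcal F$. The factored approximation of $Q$ therefore lies in the $\|\cdot\|_\infty$-ball in $\mathcal F$ of radius $d$ around the interpolant of these $d$ values.

Let $\mathcal W$ be a $(1/n)$-net inside this ball. By the usual volume bound we can take $|\mathcal W|\le(1+2dn)^d$. Put $\eta'=1+1/n$ and $\delta=n^{3/2}/N$. Some $f^\circ\in\mathcal W$ satisfies $\|Q-f^\circ\|_\infty\le\eta'$.

While $\mathcal W$ is nonempty, let $\nu$ be uniform on $\mathcal W$, let $\bar f$ be its mean, and take one of two steps.

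1. If some $x$ satisfies $\nu(|f(x)-y|>\eta')>\delta$ for every real $y$, evaluate $x$. Delete all $f$ with $|f(x)-Q(x)|>\eta'$.
2. Otherwise, evaluate a maximizer $\hat a$ of $\bar f$. Delete the $\lceil|\mathcal W|/2\rceil$ functions with the smallest values of $\max f-f(\hat a)$.

Return the best joint action evaluated. Every step deletes at least a fraction $\delta$ of $\mathcal W$. The number of evaluations is therefore at most $d+1+\delta^{-1}d\ln(1+2dn)=o(N)$.

The function $f^\circ$ can only be deleted in a step of the second kind. It suffices to show that, in every such step, more than half of $\mathcal W$ satisfies
$$\max f-f(\hat a)\le(1+o(1))\sqrt{d/(2\ell)}.\tag{7}$$
Indeed, $f^\circ$ then satisfies (7) when it is deleted, and the final loss exceeds this bound by at most $2\eta'$.

In such a step, each $x$ has a number $y(x)$ with $\nu(|f(x)-y(x)|>\eta')\le\delta$. Since $\mathcal W$ has diameter at most $2d$, every $f\in\mathcal W$ satisfies $\|f-y\|_\infty\le\eta'+2d$. Put $\delta'=n^{5/4}\delta$. For $G\subseteq\mathcal W$ with $\nu(G)\ge\delta'$, the mean $\bar f_G$ of $G$ satisfies
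$$\|\bar f_G-y\|_\infty\le\rho:=\eta'+2d\delta/\delta'=1+o(1).$$
Let $Z=\{\bar f_G-\bar f:\nu(G)\ge\delta'\}$. This family contains zero and has diameter at most $2\rho$, so it meets the requirements of Lemma 2 for large $n$. Draw $f$ from $\nu$ and put $h=f-\bar f$. We check three properties of $h$.

- For each $x$, the functions $f$ with $h(x)>\max_{z\in Z}z(x)$ have mass below $\delta'$. Otherwise their own mean would give a member of $Z$ above that maximum. The same holds for the minimum. Averaging over $x$ and using Markov's inequality, $h$ violates the envelope hypothesis of Lemma 2 with probability at most $2\delta'\exp(\ell)=2n^{-1/4}$.
- For each $x$, we have $\mathbf E_\nu h(x)^2\le\mathbf E_\nu(f(x)-y(x))^2\le\eta'^2+\delta(\eta'+2d)^2=1+o(1)$. So $\|h\|_2>2$ with probability at most $1/4+o(1)$.
- With probability at least $1-\delta$, we have $|h(\hat a)|\le\eta'+\rho$.

Thus, for a fraction at least $3/4-o(1)$ of $\mathcal W$, Lemma 2 applies and $|h(\hat a)|\le\eta'+\rho$. Because $\hat a$ maximizes $\bar f$, these functions satisfy
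$$\max f-f(\hat a)\le\|h\|_\infty+|h(\hat a)|\le(1+o(1))\sqrt{d/(2\ell)}.$$
This proves (7) and completes the proof. ∎
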